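# From Pooling to Any Encoder: The Exact Limits of Point Alignment for Physical Events

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu et al. proved that smooth, temporally pooled embeddings compared by cosine similarity cannot reliably separate a physical event from its twin. We show that, for noisy sensors and short-memory dynamics, this failure depends on neither pooling nor the cosine. Every measurable encoder into $\mathbb R^d$, followed by any decision rule of algebraic degree $k$, has an explicit error floor that holds at every window length. The recordings enter only through one coupling parameter $\lambda$. We also determine the exponents. For stationary Gaussian recordings, the smallest achievable error is $k^{-\lambda d+o(1)}$ as the degree grows. For rules that are linear in the embedding, it is $(1+\lambda)^{-d/2+o(d)}$ as the dimension grows.

## 1 Introduction

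Two executions of the same task share their condition and often their drive, but differ in their fluctuations. Zhu, Liu, Lei, Wei and Yuen [1] call them *twin events*. Given one modality of an event, an aligner must choose between the matching recording in another modality and that of the twin.

The central claim of [1] is that no loss or embedding geometry lets pooled points solve this task. Its formal support is their Theorem 3(i), which states that accuracy tends to some $p^*<1$. That theorem concerns one fixed, twice differentiable function of finitely many time averages, scored by cosine similarity, in the limit of long windows. It does not cover encoders that use temporal order, encoders retrained for each window length, or other scores. It also gives no bound on $p^*$ that is uniform over encoders.

***How well can any fixed-size point separate twin events, once both the encoder and the geometry are free?***

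Counting information does not settle this, because one real coordinate can store an entire recording. The obstruction comes from combining sensor noise with the limited complexity of the decision boundary.

Our contributions are:

- **A floor for all encoders and all semialgebraic geometries** (Theorem 1). It is non-asymptotic and needs no pooling, continuity or central limit theorem. Only the query has to be compressed.
- **A large class of recordings** (Theorem 2), including nonlinear Markov dynamics under an arbitrary drive. Our hypothesis on the recordings differs from that of [1]. Some change is unavoidable, since moments and mixing do not suffice for general encoders (Proposition 1).
- **Exact exponents** in the degree and in the dimension (Theorem 3).

## 2 Related Work

**Pooled representations.** Unrestricted tests on two unordered i.i.d. samples form the broken sample problem. Bai and Hsing [2] and Jiao, Wu and Xu [3] found its detection threshold. As in [1], the impossibility there comes from the loss of order. Our encoders keep the order.

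**Limits of low-dimensional embeddings.** Sign-rank restricts which relevance patterns inner products can represent exactly [4]. Borsuk–Ulam arguments give nearly sharp worst-case bounds for Gap Hamming Distance [5, 6], and [7] combines such arguments with Helly's theorem. Waist inequalities limit continuous dimension reduction [8]. We study the average error of discontinuous encoders with curved decision boundaries.

**Homogeneous rectangles.** Semialgebraic relations are constant on large rectangles [9], and Tidor and Yu [10] obtain sharp degree dependence in fixed dimension by polynomial partitioning [11]. For independent noisy frames, [9] and reverse hypercontractivity [12] already yield some positive floor. With a single polynomial score, the exponent from this route has order $\binom{d+k}{k}$. We reduce it to order $kd\log(d+1)$, and to exactly $\lambda d\log k$ for large $k$. The first reduction uses Forster's transform [13], following its use for hyperplanes in [14, 15].

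**Correlation under bit constraints.** Correlation estimation and testing with finitely many bits are studied in [16, 17]. Our construction starts from the index-of-the-maximum code of [16] and prunes a code tree as in sequential decoding [18].

## 3 Points Stall in Every Geometry

### 3.1 Points Need Not Pool

Over $T$ frames, an event produces a query recording $X$ and a candidate recording $Y$. Given the drive $u$, the twin is an independent copy of the event, with candidate $Y'$.

A *point rule of dimension $d$* consists of a measurable encoder $z=f(X)\in\mathbb R^d$ and a probability $\pi(z;y,y')=1-\pi(z;y',y)$ of choosing $y$ over $y'$. Its error is
$$\operatorname{err}=1-\mathbb E\,\pi(f(X);Y,Y').$$
The rule has *degree at most $k$* if, for each unordered pair $\{y,y'\}$, the signs of some polynomials in $z$ determine $\pi$, and the degrees of these polynomials sum to at most $k$. The dependence on the pair may be any measurable one.

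The rule is *flat* if it follows the sign of an affine function $\ell_{y,y'}=-\ell_{y',y}$ of $z$ and tosses a fair coin on ties. Counting ties as misses, as [1] does, only increases the error.

Cosine similarity, inner products and Euclidean distance give flat rules. Gram volumes, triangle areas and singular values are fixed semialgebraic functions of a few inner products, so their degree is bounded independently of $d$. Several query modalities are handled by concatenation.

### 3.2 One Parameter Sets the Floor

**Definition.** The recordings have *coupling at most $\lambda$*, where $\lambda>0$, if conditionally on almost every drive they can be realized with
$$X=H\big(S(\xi)+N,\ \omega\big). \tag{1}$$
Here $\xi$ and $N$ are standard Gaussian vectors, $\omega$ is auxiliary randomness, and $N$, $\omega$ and $(\xi,Y)$ are independent. The map $H$ is measurable, and $S$ is $\sqrt{2\lambda}$-Lipschitz.

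The maps and dimensions may depend on $u$ and $T$. Neither recording has to be Gaussian.

**Theorem 1 (Points stall in every geometry).** *There is an absolute constant $C$ with the following property. If the coupling is at most $\lambda$, then for every $T$, every point rule of dimension $d\ge1$ and degree at most $k$, $k\ge1$, satisfies*

*(i)* $\ \operatorname{err}\ge\frac18\exp\Big\{-\big(\sqrt{\lambda L}+2\sqrt{1+\lambda}\big)^2\Big\}$, *where* $L=d\log k+Cd^2\log(d+1)$;

*(ii)* $\ \operatorname{err}\ge(d+1)^{-Ck(1+\lambda d)}$.

*Every flat rule also satisfies*

*(iii)* $\ \operatorname{err}\ge\frac12\exp\Big\{-\Big(\sqrt{\tfrac d2\log(1+\lambda)}+\sqrt{\log(d+1)}\Big)^2\Big\}$.

Supplement A contains the proofs. For (i) and (ii), we cut the embedding space into cells that the decision boundary often misses. On such a cell the decision is constant, so it is wrong for one of the two assignments of the twins. Sensor noise forces the query to enter the cell under that assignment with controlled probability. Part (iii) uses centerpoints and a waist inequality instead.

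### 3.3 Noise and Short Memory Bound the Coupling

**Theorem 2 (Window-independent coupling).**

*(a) Let $X=G+\sigma N_0$, where $N_0$ is standard Gaussian and independent of $(u,G,Y)$. Suppose that the clean signal $G$ satisfies*
$$\operatorname{Cov}\big(G\mid u,\ G+\sqrt v\,N_0\big)\preceq\Gamma I\quad\text{for all }v>0. \tag{2}$$
*Then the coupling is at most $\frac12se^{1+s}$, where $s=\Gamma/\sigma^2$.*

*(b) Suppose that, given $u$, the state $(x_t)$ is a Markov chain whose transition densities with respect to a fixed probability measure lie in $[q_-,q_+]\subset(0,\infty)$. If $G_t=g_t(x_t)$ with $|g_t|\le b$, then (2) holds with $\Gamma=2b^2q_+/q_-$.*

*(c) Suppose that, given $u$, $(X_t,Y_t)$ is a hidden Markov model on fixed finite state and output sets. If its transition and joint emission probabilities are bounded below by a positive constant, then its coupling is bounded independently of $T$.*

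*(d) Suppose that, given $u$, $(X,Y)$ is Gaussian with all canonical correlations at most $\rho<1$. Then the coupling is at most $\rho^2/(2(1-\rho^2))$.*

Condition (2) plays the role of the short-memory variance bound in [1], but it must persist after a noisy look at the signal. The drive is unrestricted, and stationarity is not needed.

**Proposition 1 (Moments and mixing are not enough).** *There are recordings with i.i.d. frames, finite moments of all orders, and independent Gaussian noise on both sensors, for which a flat rule of dimension one has $\operatorname{err}\to0$.*

## 4 Attaining the Floor: From Modes to Trees

Let $(X_t,Y_t)$ be a centered stationary Gaussian process with a continuous, positive definite spectral density, and let the twin be independent. Write $F_X,F_{XY},F_Y$ for the blocks of the density. Define the peak coherence, which we assume positive, and the associated coupling:
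$$\rho=\max_\vartheta\big\|F_X^{-1/2}F_{XY}F_Y^{-1/2}(\vartheta)\big\|,\qquad \lambda=\frac{\rho^2}{2(1-\rho^2)}.$$
Let $\mathcal E(d,k)$ be the infimum of the error over all $T$ and all point rules of dimension $d$ and degree at most $k$. Define $\mathcal E_{\rm flat}(d)$ likewise for flat rules.

**Theorem 3 (Exact exponents).**

*(i) For each $\lambda'\in(0,\lambda)$ there is $C'=C'(\lambda,\lambda')$ such that $\mathcal E(d,k)\le(C'd/k)^{\lambda'd}$ for all $d,k$. For every fixed $d$,*
$$\mathcal E(d,k)=k^{-\lambda d+o(1)}\qquad(k\to\infty).$$

*(ii) We have $\mathcal E_{\rm flat}(d)\le\frac12(1+\lambda)^{-d/2}$, and*
$$\mathcal E_{\rm flat}(d)=(1+\lambda)^{-d/2+o(d)}\qquad(d\to\infty).$$

**Flat rules keep modes.** The rule in (ii) retains the $d$ leading canonical variates and selects the nearer candidate in a weighted distance.

**Rules of high degree search trees.** In (i), each coordinate stores a long word that describes the query. The decision reads further into the word only while its prefix remains plausible under both candidates. Few prefixes have this property, which keeps the degree small.

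The trajectory score of [1] is a flat rule whose dimension is proportional to $T$. Their Theorem 3(ii) bounds its error by $O(1/T)$. We can now say how much of this dimension that guarantee requires.

**Corollary 1.** *Under coupling at most $\lambda$, flat rules with error $O(1/T)$ need*
$$d\ge(2-o(1))\frac{\log T}{\log(1+\lambda)}.$$
*In the setting of Theorem 3, dimension $(2+o(1))\log T/\log(1+\lambda)$ suffices.*

## 5 Conclusion

For recordings of bounded coupling, a point of fixed size stalls whatever its encoder and whichever fixed semialgebraic score compares it. In the Gaussian case, each coordinate contributes $\frac12\log(1+\lambda)$ to the optimal error exponent under flat rules, and about $\lambda\log k$ under rules of large degree $k$.

---

# Supplementary Material

## A Proofs

### A.1 Settings and notations

**Quoted results.**

- **(F1) Gaussian concentration.** If $D$ is standard Gaussian and $\psi$ is $a$-Lipschitz, then $\mathbb Ee^{\theta(\psi(D)-\mathbb E\psi(D))}\le e^{\theta^2a^2/2}$ for all real $\theta$.
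- **(F2) Stone–Tukey.** Any $\binom{\Delta+d}{d}-1$ finite absolutely continuous measures on $\mathbb R^d$ are simultaneously bisected by a nonzero polynomial of degree at most $\Delta$.
- **(F3) Counting components.** Let $P,Q$ be nonzero polynomials on $\mathbb R^d$ of degrees at most $K,\Delta$, where $K,\Delta\ge1$. The set $\{Q\ne0\}$ has at most $6(2\Delta)^d$ connected components [19]. If $\Delta\ge2K$, then $\{P=0,\,Q\ne0\}$ has at most $C_0^dK\Delta^{d-1}$ components, for an absolute $C_0\ge1$ [20].
- **(F4) Rado's centerpoint theorem.** For every probability measure on $\mathbb R^d$, there is a point such that each closed halfspace containing it has mass at least $1/(d+1)$.
- **(F5) Gromov's waist inequality for odd maps** [21, Theorem 4.2]. If $F:\mathbb R^n\to\mathbb R^d$ is odd and continuous and $D$ is standard Gaussian, then $\operatorname{dist}(D,F^{-1}(0))^2$ is stochastically dominated by $\chi^2_d$. For $n\le d$ this follows from $F(0)=0$.
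- **(F6) Block Szegő theorem** [22]. If $A_T$ is the $T$-block Toeplitz matrix of a continuous Hermitian symbol $A(\vartheta)$, then $\frac1T\operatorname{tr}\varphi(A_T)\to\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{tr}\varphi(A(\vartheta))\,d\vartheta$ for continuous $\varphi$.

**Exchanging the twins.** Let $\xi'$ belong to the twin, and put
$$M=(\xi+\xi')/\sqrt2,\qquad D=(\xi-\xi')/\sqrt2.$$
Throughout A.2 and A.3 we condition on $(u,M)$. The resulting bounds do not depend on these values, so they can be averaged.

Under this conditioning $D$ is standard Gaussian. The signal in (1) is $S_M(D)$, where $S_M(v)=S((M+v)/\sqrt2)$ is $\sqrt\lambda$-Lipschitz. Exchanging the two events gives
$$(D,Y,Y')\overset{\rm law}=(-D,Y',Y). \tag{S1}$$

### A.2 Noise makes every cell reachable

The first lemma is the standard Gaussian shift inequality. The second is a version of Borell's reverse hypercontractivity (see [12]) for Lipschitz signals.

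**Lemma 1.** *Let $a$ be measurable with values in $[0,1]$, and suppose that $h(s)=\mathbb Ea(s+N)$ is not identically zero. Then $\sqrt{\log(1/h)}$ is $2^{-1/2}$-Lipschitz.*

*Proof.* Let $t=|s-s'|$ and $1/p+1/q=1$ with $p,q>1$. Hölder's inequality, applied to the Gaussian likelihood ratio, gives $h(s)\le h(s')^{1/q}e^{(p-1)t^2/2}$. Hence
$$\log\frac1{h(s')}\le q\log\frac1{h(s)}+\frac{pt^2}2.$$
Now use $\inf_{p,q}(qx+py)=(\sqrt x+\sqrt y)^2$. ∎

**Lemma 2.** *Let $A$ be an event determined by the query and independent randomness. Let $B$ be determined by $(Y,Y')$ and separate independent randomness. If $\Pr A=\mu>0$ and $\Pr B=\beta>0$, then*
$$\Pr(B\mid A)\ge\exp\Big\{-\Big(\sqrt{\lambda\log(1/\mu)}+\sqrt{(1+\lambda)\log(2/\beta)}\Big)^2\Big\}.$$

*Proof.* Write $\Pr(A\mid D)=e^{-\psi(D)^2}$ with $\psi\ge0$. By Lemma 1, $\psi$ is $\sqrt{\lambda/2}$-Lipschitz. Put $\bar\psi=\mathbb E\psi(D)$, $x=\log(1/\mu)$ and $y=\log(2/\beta)$.

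Since $-\psi^2\le c^2-2c\psi$, (F1) gives $\mu\le\exp\{(1+\lambda)c^2-2c\bar\psi\}$. Taking $c=\bar\psi/(1+\lambda)$ yields $\bar\psi\le\sqrt{(1+\lambda)x}$.

Also by (F1), $\psi(D)\le\bar\psi+\sqrt{\lambda y}$ outside an event of probability at most $\beta/2$. The events $A$ and $B$ are independent given $D$, so
$$\Pr(A\cap B)\ge\exp\Big\{-y-\big(\sqrt{(1+\lambda)x}+\sqrt{\lambda y}\big)^2\Big\}.$$
Expanding shows that this exponent equals $-x-\big(\sqrt{\lambda x}+\sqrt{(1+\lambda)y}\big)^2$. ∎

### A.3 Theorem 1: points stall in every geometry

**Parts (i) and (ii).**

*Step 1 (general position).* Let $p_1,p_2,\dots$ be the polynomials attached to $\{Y,Y'\}$. Discard constants, and add a dummy linear polynomial if none remain. Choose integers $k_i\ge\deg p_i$ with sum $k$.

Replace each $p_i$ by the two polynomials $p_i^\pm=p_i\mp\varepsilon+\eta W_i^\pm$. Here the $W_i^\pm$ are independent polynomials of degree $k_i$ with i.i.d. standard Gaussian coefficients. Replace $z$ by $\tilde z=z+\eta W_0$, with $W_0$ an independent standard Gaussian vector.

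Read the sign of $p_i$ as positive if $p_i^+(\tilde z)>0$. Otherwise read it as negative if $p_i^-(\tilde z)<0$, and as zero in the remaining case. As $\eta\to0$ and then $\varepsilon\to0$, the probability of misreading any sign of $p_i(z)$ tends to zero. It therefore suffices to bound the error of the perturbed rule.

Put $K=2k$ and $P=\prod_ip_i^+p_i^-$. The point $\tilde z$ has a density. Moreover, $P$ lies in any fixed linear hyperplane of the space of polynomials of degree at most $K$ with probability zero. Indeed, products of factors with the prescribed degree bounds span this space. A nonzero linear functional of $P$ is thus a nonzero multilinear function of the factors, which have a joint density given the candidates.

*Step 2 (uncrossed cells force errors).* Consider finitely many disjoint connected open *cells* covering almost all of $\mathbb R^d$. Call a cell $A$ *uncrossed* if $P$ has no zero in it, and set
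$$\mu_A=\Pr(\tilde z\in A),\qquad c_A=\Pr(A\text{ is uncrossed}).$$
On an uncrossed cell, the probability of choosing $Y$ is constant. Exchanging the candidates preserves $P$ and replaces this constant by its complement. By (S1), with probability at least $c_A/2$ the cell is uncrossed and the constant is at most $1/2$.

Apply Lemma 2 to this event and to $\{\tilde z\in A\}$. Summing over cells with $\mu_Ac_A>0$ gives
$$\operatorname{err}\ge\frac12\sum_A\mu_A\exp\Big\{-\Big(\sqrt{\lambda\log(1/\mu_A)}+\sqrt{(1+\lambda)\log(4/c_A)}\Big)^2\Big\}. \tag{S2}$$

*Step 3 (cells for large degree).* We follow the construction of [11] and track the dimension. Let $t$ be the least power of two with $t\ge2K(2C_0d^2)^d$.

For $j=1,\dots,d\log_2t$, choose a polynomial $Q_j$ that bisects the law of $\tilde z$ on each of the $2^{j-1}$ strict sign classes of $Q_1,\dots,Q_{j-1}$. Since $\binom{\Delta+d}{d}\ge(1+\Delta/d)^d$, (F2) allows $\deg Q_j\le\lfloor d2^{j/d}\rfloor$. The product $Q=\prod_jQ_j$ then satisfies
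$$\deg Q\le\frac{dt}{1-2^{-1/d}}\le2d^2t.$$

Take the components of $\{Q\ne0\}$ as cells. Each has mass at most $t^{-d}$. By (F3), their number $n$ is at most $6(4d^2t)^d$, so $\log(12n)\le L$ for a suitable absolute $C$.

Every crossed cell contains a component of $\{P=0,\,Q\neq0\}$. By (F3), for each nonzero $P$ the crossed cells have total mass at most
$$C_0^dK(2d^2t)^{d-1}t^{-d}\le\tfrac12.$$
Thus $\sum_A\mu_Ac_A\ge1/2$, and the cells with $c_A\ge1/4$ have total mass at least $1/3$. Removing those with $\mu_A<1/(12n)$ leaves mass at least $1/4$. Since $\log16<4$, (S2) proves (i).

*Step 4 (isotropic position).* Let $m=\binom{d+K}{d}$, so that $K<m\le(d+1)^K$. Let $h\in\mathbb R^m$ be the coefficient vector of $P$, normalized to unit length. We construct Forster's transform for its law.

By Step 1 and compactness, there is $\delta\in(0,1)$ such that $\Pr(|h\cdot e|<\delta)\le1/(2m)$ for every unit vector $e$. If $\det R=1$ and $\|R\|=e^a$, then $a\ge0$ and the least singular value of $R$ is at least $e^{-(m-1)a}$. Testing $h$ against the top right singular vector gives
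$$\mathbb E\log|Rh|\ge a+\log\delta-\frac{ma}{2m}=\frac a2+\log\delta.$$
Hence $\mathbb E\log|Rh|$ has a minimizer $R$ on $\{\det R=1\}$.

Put $\hat h=Rh/|Rh|$. Differentiating along $e^{\theta B}R$ for symmetric traceless $B$ gives $\mathbb E\hat h\hat h^\top=I/m$. Since $(\hat h\cdot x)^2\le1$, every unit vector $x$ satisfies
$$\Pr\big(|\hat h\cdot x|\ge(2m)^{-1/2}\big)\ge\frac1{2m}. \tag{S3}$$

*Step 5 (cells for large dimension).* Let $w(z)$ be $R^{-\top}$ applied to the vector of monomials of degree at most $K$. Then $w(z)\ne0$, and $P(z)$ has the sign of $\hat h\cdot w(z)$. Let $Q$ be the product of the nonzero polynomials among
$$w_i-\frac j{2m}w_l,\qquad 1\le i,l\le m,\quad j\in\mathbb Z,\ |j|\le2m.$$
Its degree is at most $5m^4$. Take the components of $\{Q\ne0\}$ as cells. Their number $n$ is at most $6(10m^4)^d$.

On one cell, a single coordinate $w_l$ has the largest modulus and a constant sign. Each ratio $w_i/w_l$ stays in an interval of length $1/(2m)$. So the image of the cell under $w/|w_l|$ has diameter at most $1/(2\sqrt m)$. The same holds for $w/|w|$, because radial projection is 1-Lipschitz outside the open unit ball.

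This diameter is smaller than $(2m)^{-1/2}$. Applying (S3) at one point of the cell therefore gives $c_A\ge1/(2m)$. The cells with $\mu_A\ge1/(2n)$ carry at least half of the mass, so (S2) yields
$$\operatorname{err}\ge\tfrac14\exp\{-2\lambda\log(2n)-2(1+\lambda)\log(8m)\}\ge m^{-C_1(1+\lambda d)}$$
for an absolute $C_1$. As $m\le(d+1)^{2k}$, this proves (ii).

**Part (iii).**

*Step 1 (continuous centers).* Let $\nu_s$ be the law of $f(H(s+N,\omega))$. It is continuous in $s$ in total variation. Fix $0<\alpha<1/(d+1)$. Call a point *deep for $s$* if every closed halfspace containing it has $\nu_s$-mass at least $\alpha$.

The deep points form a convex set. A centerpoint of $\nu_s$, given by (F4), is deep for all $s'$ near $s$. A partition of unity therefore gives a continuous map $c$ such that $c(s)$ is deep for every $s$.

*Step 2 (equal centers force errors).* Let $Z$ be the zero set of the odd continuous map $v\mapsto c(S_M(v))-c(S_M(-v))$. For affine $\ell$, put
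$$e(v,\ell)=\nu_{S_M(v)}\{\ell<0\}+\tfrac12\nu_{S_M(v)}\{\ell=0\}.$$
Let $v_0\in Z$ be nearest to $v$, and set $z_0=c(S_M(v_0))=c(S_M(-v_0))$. By Lemma 1, every closed halfspace containing $z_0$ has mass at least
$$w(v)=\exp\Big\{-\Big(\sqrt{\log(1/\alpha)}+\sqrt{\lambda/2}\,\operatorname{dist}(v,Z)\Big)^2\Big\}$$
under both $\nu_{S_M(v)}$ and $\nu_{S_M(-v)}$.

If $\ell(z_0)<0$, then $e(v,\ell)\ge w(v)$. If $\ell(z_0)>0$, then $e(-v,-\ell)\ge w(v)$. If $\ell(z_0)=0$, both are at least $w(v)/2$. By (S1),
$$2\operatorname{err}=\mathbb E\big[e(D,\ell_{Y,Y'})+e(-D,-\ell_{Y,Y'})\big]\ge\mathbb Ew(D).$$

*Step 3 (the waist).* For conjugate exponents $p,q>1$, the inequality $(\sqrt x+\sqrt y)^2\le qx+py$ and (F5) give
$$\mathbb Ew(D)\ge\alpha^q\,\mathbb Ee^{-p\lambda\chi_d^2/2}=\alpha^q(1+p\lambda)^{-d/2}\ge\alpha^q(1+\lambda)^{-pd/2}.$$
Optimize over $p,q$, and let $\alpha\uparrow1/(d+1)$. ∎

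### A.4 Theorem 2: window-independent coupling

We condition on $u$ throughout.

**Part (a).** We use the heat-flow transport of Kim and Milman [23], estimated as in [24].

*Step 1 (a Lipschitz flow).* Let $p_v$ be the density of $G+\sqrt vN_0$. Differentiation gives
$$\nabla^2\log p_v(r)=v^{-2}\operatorname{Cov}(G\mid G+\sqrt vN_0=r)-v^{-1}I.$$
By (2), this lies between $-v^{-1}I$ and $(\Gamma v^{-2}-v^{-1})I$. So the equation $dr/dv=-\frac12\nabla\log p_v(r)$ has a global flow on $v>0$. The flow transports the densities $p_v$, because $\partial_vp_v=\frac12\operatorname{div}(p_v\nabla\log p_v)$.

By Grönwall's inequality, the backward flow $\Theta_V$ from time $V$ to time $v$ has squared Lipschitz constant at most
$$\exp\int_v^V(\Gamma t^{-2}-t^{-1})\,dt\le\frac vVe^{\Gamma/v}.$$

*Step 2 (a Gaussian source).* The maps $R_V(x)=\Theta_V(\sqrt Vx)$ have squared Lipschitz constant at most $ve^{\Gamma/v}$, and $R_V(N_0+G/\sqrt V)$ has density $p_v$. Tightness shows that $R_V(0)$ stays bounded as $V\to\infty$. By Arzelà–Ascoli, a subsequence converges locally uniformly to a map $R$ with the same Lipschitz bound. This map sends the standard Gaussian law to $p_v$.

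*Step 3 (splitting the noise).* Take $v=\sigma^2s/(1+s)$ and write $\sigma N_0=\sqrt vN_1+\sqrt{\sigma^2-v}\,N$ with independent standard Gaussians. Using fresh randomness, sample $\xi$ from the conditional law of a standard Gaussian given $R(\xi)=G+\sqrt vN_1$.

Then $\xi$ is standard Gaussian, $N$ is independent of $(\xi,Y)$, and (1) holds with $S=R/\sqrt{\sigma^2-v}$. Its squared Lipschitz constant is at most $ve^{\Gamma/v}/(\sigma^2-v)=se^{1+s}$.

**Part (b).** Given the noisy observations in (2), the state remains Markov. Its transition density is proportional to $q_t(x,y)\beta_t(y)$, where $q_t$ is the original density and $\beta_t(y)$ is the likelihood of the observations from time $t$ onward given $x_t=y$.

After normalization, this density is at least $\delta\beta_t(y)/\int\beta_t$, with $\delta=q_-/q_+$. Each transition therefore contracts oscillations by the factor $1-\delta$. A standard deviation is at most half an oscillation, so the posterior law satisfies
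$$|\operatorname{Cov}(a_r\cdot G_r,\ a_t\cdot G_t)|\le b^2|a_r||a_t|(1-\delta)^{|t-r|}.$$
Summing over $r$ and $t$ gives $\operatorname{Var}(a\cdot G)\le(2b^2/\delta)|a|^2$.

**Part (c).** Include $Y_t$ in the state $x_t$. The transition probabilities, and the emission kernel $\mathsf K_t$ of $X_t$, are still bounded below.

Observe the indicator vector of $x_t$ with Gaussian noise of size $\sigma$, and take the index of its largest coordinate. By symmetry, this channel keeps $x_t$ with some probability $1-\eta$ and otherwise returns a uniform state. Moreover $\eta\to0$ as $\sigma\to0$.

Let $\bar{\mathsf K}_t$ be the average row of $\mathsf K_t$. For small fixed $\sigma$, $(\mathsf K_t-\eta\bar{\mathsf K}_t)/(1-\eta)$ is a stochastic kernel. Applying it after the channel above reproduces $\mathsf K_t$. Thus $X$ is a randomized function of a recording covered by (a) and (b), and this function can be absorbed into $H$.

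**Part (d).** In canonical coordinates, $X_j=\rho_jY_j+\sqrt{1-\rho_j^2}\,N_j$, where $N$ is independent of $Y$. Unmatched coordinates of $X$ are pure noise. Let $\xi$ be the whitened candidate, and set $S(\xi)_j=\rho_j\xi_j/\sqrt{1-\rho_j^2}$. ∎

**Proof of Proposition 1.** Let $G_t=e^{\xi_t}$ with $\xi_t$ i.i.d. standard Gaussian. Let each sensor observe $G_t$ with its own standard Gaussian noise, and let the twin be independent. Encode each recording by its maximum and choose the nearer candidate. This is a flat rule with $d=1$.

Noise moves each maximum by $O_P(\sqrt{\log T})$. By the Gumbel limit theorem, $\max_t\xi_t/\sqrt{2\log T}\to1$ in probability, and $\sqrt{\log T}\,(\max_t\xi_t-\max_t\xi'_t)$ has a limit law without atoms. Hence $|\max_tG_t-\max_tG'_t|/\sqrt{\log T}\to\infty$ in probability, and the error vanishes. ∎

### A.5 Theorem 3: exact exponents

*Step 1 (many modes are nearly optimal).* By Cauchy–Schwarz in the frequency domain, all canonical correlations of a window are at most $\rho$. Theorem 2(d) and parts (i) and (iii) of Theorem 1 thus give both lower bounds.

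For $0<\rho'<\rho$, consider the block Toeplitz matrix with symbol
$$\begin{pmatrix}-\rho'F_X&F_{XY}\\F_{XY}^*&-\rho'F_Y\end{pmatrix}.$$
By Sylvester's law of inertia, its number of positive eigenvalues equals the number of canonical correlations above $\rho'$. The symbol has a positive eigenvalue on a nonempty open set of frequencies. By (F6), this number is at least $c(\rho')T$ for large $T$, with $c(\rho')>0$.

In particular, any fixed number of leading canonical pairs converge in total variation to independent standard Gaussian pairs of correlation $\rho$. We call these pairs *modes*. To bound the two infima, it suffices to construct rules on finitely many modes.

*Step 2 (the flat rule).* Take $d$ canonical pairs with correlations $\rho_j$, and set $z=(X_1,\dots,X_d)$. Choose the candidate minimizing $\sum_j(z_j-\rho_jy_j)^2/(1-\rho_j^2)$. The difference of the two scores is affine in $z$.

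Given the candidates, the error is the standard Gaussian tail at $\tau$, where
$$\tau^2=\sum_j\lambda_j\frac{(Y_j-Y_j')^2}2,\qquad\lambda_j=\frac{\rho_j^2}{2(1-\rho_j^2)}.$$
Therefore
$$\operatorname{err}\le\tfrac12\mathbb Ee^{-\tau^2/2}=\tfrac12\prod_{j\le d}(1+\lambda_j)^{-1/2}. \tag{S4}$$
This proves (ii). The remaining steps prove (i).

*Step 3 (one symbol).* Put $p=1+\lambda'$, $\gamma=1/(2p)$ and $v=1-\rho^2+\gamma\rho^2$. The inequality $\lambda'<\lambda$ is equivalent to $2\gamma>v$. Fix $\eta>0$ with $2\gamma(1-\eta)>v$.

From $q$ modes, form the symbol $I=\arg\max_{i\le q}X_i$, and define
$$h_i(y)=\Pr(I=i\mid Y=y),\qquad U=\sum_{i\le q}\big(h_i(Y)h_i(Y')\big)^\gamma.$$
We claim that $\|U\|_{L^p}\to0$ as $q\to\infty$.

Let $t=\sqrt{2(1-\eta)\log q}$, $g(y_1)=\Pr(X_1\ge t\mid Y_1=y_1)$, and $r(y)=\Pr(\max_iX_i<t\mid Y=y)$. Then $h_i(y)\le g(y_i)+r(y)$. Since $h_i,g\le1$ and $\gamma<1$,
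$$U\le U_0+q\,r(Y)^\gamma+q\,r(Y')^\gamma,\qquad U_0=\sum_i\big(g(Y_i)g(Y_i')\big)^\gamma.$$
By Jensen's inequality, each of the last two terms has $L^p$ norm at most $q\Pr(\max_iX_i<t)^\gamma$. This tends to zero, because $\Pr(\max_iX_i<t)\le\exp(-q^{\eta-o(1)})$.

For $\theta>0$, Chernoff's bound gives $g(y_1)\le\exp\{-\theta t+\theta\rho y_1+\theta^2(1-\rho^2)/2\}$. Taking $\theta=t/v$ yields $\mathbb Eg(Y_1)^\gamma\le e^{-\gamma t^2/(2v)}$. Hence
$$\mathbb EU_0\le q^{1-2\gamma(1-\eta)/v}\to0.$$
The summands of $U_0$ are independent and lie in $[0,1]$, so $\mathbb Ee^{U_0}\le e^{(e-1)\mathbb EU_0}\to1$. Since $x^p\le C_p(e^x-1)$ for $x\ge0$, the claim follows. Fix $q\ge2$ with $\|U\|_{L^p}\le1/2$.

*Step 4 (one coordinate).* Use $n$ disjoint groups of $q$ modes to form a word of $n$ symbols. Store its lexicographic rank as one real coordinate. The words with a given prefix then occupy an interval.

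Let $P_y(w)$ be the probability of the prefix $w$ given $Y=y$, and put $a(w)=\sqrt{P_Y(w)P_{Y'}(w)}$. The groups are independent, so
$$\sum_{|w|=l}a(w)^{1/p}=U_1\cdots U_l,$$
where the $U_j$ are independent copies of $U$. By Minkowski's inequality, $V=\sum_{|w|\le n}a(w)^{1/p}$ satisfies $\|V\|_{L^p}\le2$.

Fix an integer $J\ge1$. Expand a prefix into its $q$ children when $|w|<n$ and $a(w)>(V/J)^p$. Fewer than $J$ prefixes are expanded. They are closed under taking prefixes, since $a$ does not increase along a branch.

The resulting tree has at most $qJ$ leaves and depends only on the unordered pair of candidates. Each leaf has length $n$ or weight at most $(V/J)^p$. Also $\sum_{|w|=n}a(w)\le(U_1\cdots U_n)^p$. Therefore
$$\mathbb E\sum_{\text{leaves }w}a(w)\le qJ^{1-p}\,\mathbb EV^p+2^{-np}\le2^{p+1}qJ^{-\lambda'} \tag{S5}$$
once $n$ is large enough.

*Step 5 ($d$ coordinates).* If $k<qd$, the claimed bound is trivial for $C'\ge q$. Otherwise take $J=\lfloor k/(qd)\rfloor$, and repeat Step 4 on $d$ disjoint sets of modes.

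In each coordinate, fewer than $qJ$ threshold tests identify the leaf that contains the query. The $d$ leaves are thus determined by the signs of at most $k$ affine functions. Choose the candidate under which these leaves are more likely, tossing a coin on ties. This rule has degree at most $k$.

By exchangeability of the candidates, its error is
$$\frac12\,\mathbb E\sum_{w_1,\dots,w_d}\min\Big\{\prod_bP_Y(w_b),\ \prod_bP_{Y'}(w_b)\Big\},$$
where $w_b$ ranges over the leaves in coordinate $b$. Bound the minimum by the geometric mean. Independence across coordinates and (S5) give
$$\operatorname{err}\le\big(2^{p+1}qJ^{-\lambda'}\big)^d\le(C'd/k)^{\lambda'd}.$$
For fixed $d$, let $k\to\infty$ and then $\lambda'\uparrow\lambda$. This matches the lower bound from Step 1. ∎

**Proof of Corollary 1.** Theorem 1(iii) forces $d\to\infty$ and $(1+o(1))\frac d2\log(1+\lambda)\ge\log T$. Conversely, for each $\rho'<\rho$, Step 1 supplies linearly many canonical correlations above $\rho'$. Apply (S4), and let $\rho'\uparrow\rho$ slowly with $T$. ∎

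## B Scope and outlook

Theorem 1 removes the encoder assumptions of [1] at the price of bounded coupling, so the two sets of hypotheses are not nested. We report no experiments, and the absolute constants are not optimized.

The exponents are shown to be exact for stationary Gaussian recordings with an independent twin. For other recordings, or under a hidden shared drive, we prove the floor but do not claim that it is attained. The tree rule compares the two candidates jointly, and we do not determine the best degree exponent for polynomial scores that treat them separately. Finally, for fixed $\lambda$ and $k\ge2$, our bounds place $\log(1/\mathcal E(d,k))$ between constant multiples of $d$ and $d\log(d+1)$. We leave that logarithmic gap open.
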